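\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oc}{O_f^{\mathrm{comp}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\title[The price of determinism with a comparison oracle]{On the price of determinism in quasi-convex optimization by a comparison oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
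In many learning and tuning problems one can only ask which of two points is better. For smooth strictly quasi-convex objectives, Gasnikov et al.\ proposed a deterministic method whose number of comparisons is a product: the cost of one gradient direction times the number of steps. We ask whether this product is necessary when the minimizer is known to lie in an ellipsoid with semi-axes $a_1\ge\dots\ge a_n$. The answer is read from the graph of the sequence $\min\{j,a_j^2/\eps^2\}$, taken over the indices with $a_j\ge\eps$. Up to logarithmic factors and a constant factor in the accuracy $\eps$, the deterministic complexity is the area of the rectangle enclosing this graph, and the randomized complexity is the area under it. Thus the product is necessary for deterministic methods, but not for randomized ones. For $a_j=j^{-1/2}$ the two complexities are $\eps^{-3}$ and $\eps^{-2}$, and the power $3/2$ is the largest possible gap on ellipsoids. The upper bounds need no smoothness. The deterministic lower bound holds for comparisons of smooth strongly convex functions, and also for exact values of non-smooth convex functions.
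\end{abstract}

\maketitle

\section{Introduction}

Optimization problems in machine learning often come with very limited access to the objective. When a model or a controller is tuned from human feedback, gradients are not available, and numerical scores may be less reliable than a choice between two candidates. On the other hand, something is usually known about the solution. If the unknown is a smooth curve, for instance, then its Fourier coefficients decay, and the minimizer lies in an ellipsoid much thinner than the smallest ball containing it.

For derivative-free methods on a ball of radius $D$ in $\R^n$, the picture is nearly complete. A $1$-Lipschitz convex function can be minimized to accuracy $\eps$ with $\widetilde{\mathcal O}(n^2)$ values \cite{Protasov} or with $\mathcal O(nD^2/\eps^2)$ values \cite{Shamir} (a tilde hides logarithmic factors). Kerger \cite{Kerger} proved a nearly quadratic lower bound for deterministic methods, and Zhang et al.\ \cite{ZZQL} proved the bound $\widetilde\Omega(n\min\{n,D^2/\eps^2\})$ for randomized ones. Dorn et al.\ \cite{Dorn} transferred the latter to a general convex set, through the Euclidean balls contained in its linear images. Gaps between deterministic and randomized methods have been studied for non-convex problems \cite{Krieg,Peng}, and first-order methods on Sobolev ellipsoids are considered in \cite{Bullins}.

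Methods with a \emph{comparison oracle} see only the order of two values \cite{Jamieson,Karabag}. For $L$-smooth functions, Zhang and Li \cite{ZhangLi} estimate the gradient direction to accuracy $\delta$ with $\mathcal O(n\log(n/\delta))$ comparisons. In the convex case they obtain the complexities $\widetilde{\mathcal O}(nLD^2/\eps)$ and $\widetilde{\mathcal O}(n^2)$, and the first of these was accelerated in \cite{RM}.

Quasi-convexity is a natural assumption for this oracle, since both are preserved by increasing transformations of the objective. Gasnikov et al.\ \cite{Source} combined the estimator of \cite{ZhangLi} with normalized gradient descent. For smooth strictly quasi-convex functions, their deterministic method makes $\mathcal O(D^2/\eps^2)$ steps and spends $\mathcal O(n\log(nD/\eps))$ comparisons on each. Here $\eps$ is a geometric accuracy, recalled in Sect.~\ref{sec:basic}. Scheinberg and Xiong \cite{SX} obtained a similar bound under regularity and growth conditions on the level sets. Both methods pay for a complete direction at every step. On a ball this is no loss for $\eps\ge D/\sqrt n$, by \cite{ZZQL}. A ball, however, has a single scale, and so it does not show whether the two factors must be multiplied in general.

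In this paper, we answer this question for all ellipsoids. Let $d$ be the number of semi-axes $a_j\ge\eps$, and put
\[
H=\max_{j\le d}\,\min\{j,a_j^2/\eps^2\},\qquad A=\sum_{j\le d}\min\{j,a_j^2/\eps^2\}.
\]
A direction has $d$ relevant coordinates, and $\widetilde{\mathcal O}(H)$ steps are enough. We prove that, up to logarithmic factors and a constant factor in $\eps$,
\[
\text{the deterministic complexity is } dH,\qquad \text{the randomized complexity is } A.
\]
For example, if $a_j=j^{-\alpha}$ with $\alpha\le1/2$, then a randomized method solves the whole problem for about the price of one direction, while every deterministic method pays the price of about $\eps^{-2/(2\alpha+1)}$ directions.

The main point is the lower bound $dH$. Its two factors come from different scales of the ellipsoid, whereas a reduction to one ball, as in \cite{Dorn}, gives at most the order $A$. To our knowledge, it is new for exact values as well. The two upper bounds also appear to be new. They use no smoothness, which settles the non-smooth case left open in \cite{Source}. The closest upper bound we know is that of \cite{Shamir} with an ellipsoidal prox-norm. It gives $\mathcal O(\sum_j a_j^2/\eps^2)$ values for Lipschitz convex functions, which has the order $A$ only when the long axes do not dominate the sum. The randomized lower bound is a direct consequence of \cite{ZZQL}.

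We count oracle calls only and assume exact arithmetic. Several questions remain, such as the exact logarithmic factors and the deterministic complexity for other convex sets. Also, our smooth hard functions have an exponentially large condition number. They rule out better guarantees that are independent of the conditioning, as the guarantee of \cite{Source} is, but not guarantees that depend on it.

The rest of the paper has four sections. Sect.~\ref{sec:basic} collects definitions and tools. In Sect.~\ref{sec:dir} we estimate normal directions without smoothness. Sect.~\ref{sec:alg} presents the algorithm and its analysis, and Sect.~\ref{sec:low} contains the lower bounds.

\section{Basic definitions and tools}\label{sec:basic}

Throughout, $n\ge2$, the norm is Euclidean, and $\B_r(x)$ is the closed ball of radius $r$ centered at $x$. We consider the unconstrained problem $\min_{x\in\R^n}f(x)$, with a solution $x_*$ and optimal value $f^*$.

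\begin{definition}[The class $\mathcal F$]
The class $\mathcal F$ consists of the continuous quasi-convex functions $f:\R^n\to\R$ that attain their minimum and satisfy
\begin{equation}\label{eq:semi}
f(y)<f(x)\ \Longrightarrow\ f(x+\lambda(y-x))<f(x)\quad\forall\lambda\in(0,1].
\end{equation}
\end{definition}

Every convex function with a minimizer belongs to $\mathcal F$. So do the functions of \cite{Source}, which are smooth and quasi-convex with a gradient vanishing only at minimizers. Indeed, if $f(y)<f(x)$, then $\langle\nabla f(x),y'-x\rangle\le0$ for all $y'$ near $y$. Hence $\langle\nabla f(x),y-x\rangle<0$, and \eqref{eq:semi} follows from quasi-convexity.

Let $f\in\mathcal F$ and $f(x)>f^*$. The set $\{f<f(x)\}$ is open, convex and does not contain $x$. By \eqref{eq:semi}, its closure is $\{f\le f(x)\}$. So there is a unit \emph{normal} $g(x)$ such that
\begin{equation}\label{eq:normal}
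f(y)\le f(x)\ \Longrightarrow\ \langle g(x),y-x\rangle\le0.
\end{equation}
If there are several, we take the lexicographically smallest. This choice is Borel, since the set of normals has a closed graph. As in \cite{Nesterov,Source}, put
\[
v_f(x,x_*)=\langle g(x),x-x_*\rangle,\qquad \omega(\eps)=\max_{y\in\B_\eps(x_*)}f(y)-f^*,
\]
with $g(x)=0$ at minimizers. We call $x$ an \emph{$\eps$-solution} if $f(x)-f^*\le\omega(\eps)$. Every point with $v_f(x,x_*)\le\eps$ is an $\eps$-solution. Otherwise, \eqref{eq:normal} would apply to $y=x_*+\eps'g(x)$ for some $\eps'>\eps$.

\begin{definition}[Comparison oracle \cite{ZhangLi}]
The oracle $\Oc(x,y)$ returns $1$ if $f(x)>f(y)$, returns $-1$ if $f(x)<f(y)$, and may return either sign in the case of equality.
\end{definition}

\begin{definition}[Profile of an ellipsoid]
Let $K=\{x\in\R^n:\sum_j x_j^2/a_j^2\le1\}$, where $a_1\ge\dots\ge a_n>0$, and let $0<\eps\le a_1$. The \emph{profile} of $K$ is the sequence $\pi_j=\min\{j,a_j^2/\eps^2\}$. We put
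\[
d=\#\{j:a_j\ge\eps\},\quad H=\max_{j\le d}\pi_j,\quad A=\sum_{j\le d}\pi_j,\quad k=\lfloor H\rfloor,\quad \Lambda=\ln\frac{8da_1}{\eps}.
\]
\end{definition}

The maximum $H$ is attained at an index $j_0\ge H$ with $a_{j_0}^2\ge H\eps^2$. Also, $\pi_j<j$ for $k<j\le d$. Therefore
\begin{equation}\label{eq:axes}
a_j^2\ge H\eps^2\quad(j\le k),\qquad a_j^2=\pi_j\eps^2\le H\eps^2\quad(k<j\le d).
\end{equation}
In particular $\pi_j=j$ for $j\le k$, and so
\begin{equation}\label{eq:area}
1\le H\le d\le A\le dH,\qquad H^2\le4A.
\end{equation}

We will use three known facts.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(i)] \cite{LV} For a log-concave probability density, every half-space containing the centroid has probability at least $1/e$.
\item[(ii)] \cite{Ach} Let $U$ be a matrix with $q$ columns and independent entries uniform on $\{\pm q^{-1/2}\}$. For fixed vectors $u,u'$ and $0<s<1$,
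\[
\PP\big(|\langle U^\top u,U^\top u'\rangle-\langle u,u'\rangle|>s\|u\|\|u'\|\big)\le4e^{-qs^2/12}.
\]
\item[(iii)] \cite{Tal} Let $\xi$ be a Gaussian vector in a Euclidean space, with any mean and with covariance $I/p$. For a Borel set $B$ of positive probability,
\[
\E\dist(\xi,B)^2\le\frac2p\ln\frac1{\PP(\xi\in B)}.
\]
\end{enumerate}
\end{lemma}

Part (ii) is the polarized form of the norm estimate in \cite{Ach}. Part (iii) is the transportation inequality of \cite{Tal}, applied to the law of $\xi$ conditioned on $B$.

\section{Estimation of a normal direction without smoothness}\label{sec:dir}

Let $\Delta\in(0,1)$. We say that a reply $\sigma\in\{-1,1\}$ to a unit direction $u$ is \emph{$\Delta$-consistent} with a vector $g$ if $\sigma\langle g,u\rangle\ge-\Delta$. This is the directional preference of \cite{Karabag,ZhangLi}. For smooth functions it is obtained from one comparison. At a kink, however, the replies to different directions need not be consistent with any single normal. We give two remedies.

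The first is deterministic: after each comparison we move to the \emph{worse} point and shrink the step. Rapidly decreasing steps are also the idea behind lexicographic differentiation \cite{Lex}.

\begin{algorithm}[htp]
\caption{Uphill Directional Preference (Uphill-DP$(y,\rho,\Delta)$).}\label{alg:up}
\begin{algorithmic}[1]
\REQUIRE A point $x^0=y$, a radius $\rho>0$, a precision $\Delta\in(0,1)$.
\FOR{each unit direction $u_i$ submitted, $i=1,2,\dots$}
\STATE $h_i=\rho(\Delta/2)^i$.
\STATE Reply $\sigma_i=\Oc(x^{i-1}+h_iu_i,\,x^{i-1}-h_iu_i)$.
\STATE $x^i=x^{i-1}+\sigma_ih_iu_i$.
\ENDFOR
\STATE \textbf{Output:} the last point $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:up}
Let $f\in\mathcal F$. For any finite, adaptively chosen sequence of directions, the output $x$ of Algorithm~\ref{alg:up} lies in $\B_\rho(y)$. Either $x$ is a minimizer, or all replies are $\Delta$-consistent with $g(x)$.
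\end{lemma}

\begin{proof}
We have $\sum_ih_i\le\rho$ and $\sum_{l>i}h_l\le\Delta h_i$. Let $\bar x^i=x^{i-1}-\sigma_ih_iu_i$, so that $f(\bar x^i)\le f(x^i)$. Since $x^{i-1}$ is the midpoint of $\bar x^i$ and $x^i$, quasi-convexity gives $f(x^{i-1})\le f(x^i)$. Hence $f(\bar x^i)\le f(x)$ for every $i$. By \eqref{eq:normal},
\[
0\le\langle g(x),x-\bar x^i\rangle\le2h_i\sigma_i\langle g(x),u_i\rangle+\Delta h_i.\qedhere
\]
\end{proof}

In Lemma~\ref{lem:up} the normal depends on the directions, while our randomized method needs them to be independent. The second remedy is therefore to work at a random point. For Lipschitz convex functions, near-linearity at a random point was used in \cite{LSV}. The following argument uses only the order of the values.

\begin{lemma}\label{lem:rand}
Let $f\in\mathcal F$, let $\tau>0$, and let $X$ be uniform in $\B_\rho(y)$. With probability at least $1-15n^{3/2}\tau/(\rho\Delta^2)$, either $X$ is a minimizer, or for all unit vectors $u$ the reply $\Oc(X+\tau u,X-\tau u)$ is $\Delta$-consistent with $g(X)$.
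\end{lemma}

\begin{proof}
Let $Z\sim N(0,I_n)$ be independent of $X$, and put
\[
\phi(x)=\PP\big(\langle g(x),Z\rangle<0,\ f(x+\tau Z)\ge f(x)\big).
\]
If $x$ is not a minimizer, then by \eqref{eq:normal} the difference $f(x+\tau Z)-f(x)$ is positive with probability at least $1/2$, and negative with probability $1/2-\phi(x)$. Thus, with $\psi(x,z)=\operatorname{sign}(f(x+\tau z)-f(x))$, we have $\phi(x)\le\E\psi(x,Z)$. This also holds at minimizers, where $\phi=0$.

Since $\psi(x+\tau z,-z)=-\psi(x,z)$, the number $\E\psi(X,Z)$ is at most the total variation distance between $(X,Z)$ and $(X+\tau Z,-Z)$. Two balls of radius $\rho$ with centers at distance $s\le2\rho$ contain a common ball of radius $\rho-s/2$. So their uniform laws are at distance at most $ns/(2\rho)$, which is trivially true for larger $s$ too. Hence
\begin{equation}\label{eq:phi}
\E\phi(X)\le\frac{n\tau\,\E\|Z\|}{2\rho}\le\frac{n^{3/2}\tau}{2\rho}.
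\end{equation}

Suppose that at a non-minimizer $x$ the reply $\sigma$ to some $u$ is not $\Delta$-consistent. Then $w=\sigma u$ satisfies $\langle g(x),w\rangle<-\Delta$ and $f(x+\tau w)\ge f(x-\tau w)>f(x)$. So there is a half-space $\Gamma$, with $w$ on its boundary, that is disjoint from the open convex set $\{z:f(x+\tau z)<f(x)\}$.

The set $\Gamma\cap\{z:\langle g(x),z\rangle<0\}$ is a cylinder over a plane containing $g(x)$ and the normal of $\Gamma$. Its base contains half of the disc of radius $\Delta$ around the projection of $w$. On this disc the planar Gaussian density is at least $e^{-2}/(2\pi)$. Therefore $\phi(x)\ge\Delta^2/30$, and the claim follows from \eqref{eq:phi} and Markov's inequality.
\end{proof}

Consistent replies are turned into a direction by the Comparison-GDE procedure of Zhang and Li \cite{ZhangLi}. We include a proof of the form that we need.

\begin{lemma}\label{lem:gde}
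Let $\delta\in(0,1)$. There is a deterministic procedure that asks $\mathcal O(m\log(2m/\delta))$ questions $s\in\R^m$ with $\|s\|\le3$, and returns a vector $\widetilde G$ with the following property. If $G\ne0$ and every reply $\sigma$ satisfies
\begin{equation}\label{eq:reply}
\sigma\langle G,s\rangle\ge-\frac{\delta}{3m}\|G\|_\infty,
\end{equation}
then $\|\kappa\widetilde G-G\|\le\delta\|G\|$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
Normalize $\|G\|_\infty=1$ and put $\zeta=\delta/(3m)$. Ask the basis vectors $e_1,\dots,e_m$, and change the signs of the coordinates according to the replies. Then $G_i\ge-\zeta$ for all $i$, so $\max_iG_i=1$. A sequential tournament with the questions $e_i-e_l$ finds an index $i_*$ with $\kappa:=G_{i_*}\ge1-m\zeta\ge2/3$.

Put $\widetilde G_{i_*}=1$. For each $i\ne i_*$, bisect the interval $[-2,2]$, asking $e_i-\alpha e_{i_*}$ at its current midpoint $\alpha$. The ratio $G_i/\kappa$ stays within $2\zeta$ of the current interval. When the length is at most $\zeta$, let $\widetilde G_i$ be the midpoint. Then $\|\kappa\widetilde G-G\|\le3\zeta\sqrt m\le\delta\|G\|$.
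\end{proof}

Lemmas~\ref{lem:up} and~\ref{lem:gde}, with $m=n$ and $\Delta=\delta/(9n^{3/2})$, give a non-smooth counterpart of \cite[Theorem 3.1]{Source}.

\begin{theorem}
Let $f\in\mathcal F$, $y\in\R^n$, $\rho>0$ and $\delta\in(0,1)$. Using $\mathcal O(n\log(2n/\delta))$ comparisons, one can deterministically find a point $x\in\B_\rho(y)$ and a unit vector $\widetilde g$ such that either $x$ is a minimizer or $\|\widetilde g-g(x)\|\le2\delta$.
\end{theorem}

\section{Quasi-convex optimization with a minimizer in an ellipsoid}\label{sec:alg}

We now state the problem under study.

\begin{problem}\label{prob}
We are given the ellipsoid $K$ and a comparison oracle for a function $f\in\mathcal F$ with a minimizer $x_*\in K$. Queries may be made anywhere in $\R^n$. The goal is to find an $\eps$-solution.
\end{problem}

Let $N^{\rm det}(\eps)$ be the smallest worst-case number of comparisons of a deterministic method for this problem. Let $N^{\rm ran}(\eps)$ be the same quantity for randomized methods that succeed with probability at least $2/3$ on every instance.

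Our method is the center of gravity method \cite{Levin,Newman}, with a Gaussian measure in place of volume. Such weighted centroids also appear in learning theory \cite{GNT}. We identify $\R^d$ with the span of the first $d$ axes. For a large absolute constant $C_0\ge10$, put
\[
T=\lceil C_0H\Lambda\rceil,\quad q=\Big\lceil\frac{C_0\Lambda A}{H}\Big\rceil,\quad \Sigma=\frac2T\diag(a_1^2,\dots,a_d^2),\quad \nu=N(0,\Sigma).
\]
The deterministic version estimates $m=d$ linear measurements of each normal, and the randomized version estimates $m=k+q$. The precisions are given by
\[
R=4\sqrt d\,a_1,\qquad\delta=\frac{\eps}{dR},\qquad\Delta=\frac{\delta^2}{9m^{3/2}},\qquad\tau=\frac{\eps\Delta^2}{600\,Tn^{3/2}}.
\]

\begin{algorithm}[htp]
\caption{Comparison-based Gaussian Center of Gravity Method.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The ellipsoid $K$ and an accuracy $\eps\le a_1$. Set $P_0=\R^d$.
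\FOR{$t=1,\dots,T$}
\STATE Let $y_t$ be the centroid of $\nu$ restricted to $P_{t-1}$.
\STATE \emph{Deterministic version.} Put $M_t=I_d$. Reply to the directions of this iteration by Uphill-DP$(y_t,\eps,\Delta)$, and call its output $x_t$.
\STATE \emph{Randomized version.} Draw $x_t$ uniformly from $\B_\eps(y_t)$. Independently, draw a $(d-k)\times q$ matrix $U_t$ as in Lemma~\ref{lem:tools}(ii), and put $M_t=\diag(I_k,U_t)$. Reply to a direction $u$ by $\Oc(x_t+\tau u,x_t-\tau u)$.
\STATE Compute $\widetilde G_t$ by Lemma~\ref{lem:gde}. Answer a question $s$ by the reply to $M_ts/\|M_ts\|$, or by $1$ if $M_ts=0$.
\STATE Put $\widehat g_t=M_t\widetilde G_t$, or $\widehat g_t=e_1$ if this vector is zero.
\STATE $P_t=\{x\in P_{t-1}:\langle\widehat g_t,y_t-x\rangle\ge0\}$.
\ENDFOR
\STATE \textbf{Output:} the best of $x_1,\dots,x_T$, found by $T-1$ comparisons.
\end{algorithmic}
\end{algorithm}

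For the analysis, let $x'$ be the projection of $x_*$ onto $\R^d$. Then $x'\in K$ and $\|x'-x_*\|\le\eps$. For $u\in\R^d$, write $u^{\rm tail}=(u_{k+1},\dots,u_d)$. Define the symmetric set
\[
Q=\Big\{u\in\R^d:\ |u_j|\le\frac{\eps}{4\sqrt k}\ \text{ for } j\le k,\quad\|u^{\rm tail}\|^2\le\frac{4A\eps^2}{T}\Big\}.
\]
Under $\nu$, these $k+1$ conditions are independent. Each of the first $k$ has probability at least $\eps/(8\sqrt k\,a_1)\ge e^{-\Lambda}$. The last has probability at least $1/2$, by \eqref{eq:axes} and Markov's inequality. Hence $\nu(Q)\ge e^{-k\Lambda}/2$.

Let $z$ have the law $\nu(\,\cdot\mid Q)$ and be independent of the algorithm. We first show that the test point $x'+z$ is often cut off, whatever the cuts are.

\begin{lemma}\label{lem:cut}
In every run of Algorithm~\ref{alg:main}, we have $y_t\in2K$ for all $t$, and $\PP_z(x'+z\notin P_T)\ge1/4$.
\end{lemma}

\begin{proof}
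By Lemma~\ref{lem:tools}(i),
\begin{equation}\label{eq:mass}
e^{-t}\le\nu(P_t)\le(1-1/e)^t\le e^{-0.45t}.
\end{equation}
Put $s=\langle y_t,\Sigma^{-1}y_t\rangle$. By Jensen's inequality,
\[
e^{s}\le\frac1{\nu(P_{t-1})}\int_{P_{t-1}}e^{\langle u,\Sigma^{-1}y_t\rangle}\,d\nu(u)\le e^{T+s/2}.
\]
Thus $s\le2T$, which means that $y_t\in2K$.

Suppose that $\PP_z(x'+z\notin P_T)<1/4$. Since $z$ is symmetric, the symmetric set $W=\{u\in Q:x'+u\in P_T,\ x'-u\in P_T\}$ has $\nu(W)\ge\nu(Q)/2$. Since $\langle x',\Sigma^{-1}x'\rangle\le T/2$, we get
\[
\nu(P_T)\ge\nu(x'+W)=e^{-\langle x',\Sigma^{-1}x'\rangle/2}\int_W\cosh\langle u,\Sigma^{-1}x'\rangle\,d\nu(u)\ge\frac14e^{-T/4-k\Lambda}.
\]
This contradicts \eqref{eq:mass}, because $0.2T\ge2H\Lambda>k\Lambda+\ln4$.
\end{proof}

Next we show that the test point is rarely cut off as long as the iterates are bad.

\begin{lemma}\label{lem:keep}
Let $\mathcal E$ be the event that $v_f(x_t,x_*)>4\eps$ for all $t\le T$. If $C_0$ is large enough, then in both versions $\PP(\mathcal E\text{ and }x'+z\notin P_T)\le1/20$.
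\end{lemma}

\begin{proof}
Let $g_t$ be the projection of $g(x_t)$ onto $\R^d$. Put $G_t=M_t^\top g_t$ and $r_t=y_t-x'-z$. By Lemma~\ref{lem:cut}, \eqref{eq:axes} and \eqref{eq:area},
\[
\|r_t\|\le3a_1+\sqrt d\,\eps\le R,\qquad\|r_t^{\rm tail}\|\le3\eps\sqrt H+2\eps\sqrt{A/T}\le8\eps\sqrt{A/H}.
\]
Consider the following conditions at iteration $t$:
\begin{enumerate}
\item[(a)] $|\langle g_t,z\rangle|\le\eps/2$;
\item[(b)] $|\langle G_t,M_t^\top r_t\rangle-\langle g_t,r_t\rangle|\le\eps/2$;
\item[(c)] $x_t$ is a minimizer, or all replies are $\Delta$-consistent with $g(x_t)$.
\end{enumerate}

In (a), the vector $z$ is independent of $g_t$, and its first $k$ coordinates contribute at most $\eps/4$. Under $\nu$, the contribution of the tail is a centered Gaussian with variance at most $2H\eps^2/T$. Conditioning on $Q$ at most doubles the probability of an event that depends only on the tail. So (a) fails with probability at most $4e^{-T/(64H)}$.

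In the deterministic version, (b) is trivial and (c) is Lemma~\ref{lem:up}. In the randomized version, $U_t$ is independent of $(g_t,r_t)$. By Lemma~\ref{lem:tools}(ii) with $s=\frac1{16}\sqrt{H/A}$, condition (b) fails with probability at most $4e^{-C_0\Lambda/3072}$. By Lemma~\ref{lem:rand}, condition (c) fails with probability at most $1/(40T)$. Since $T\le C_0e^{2\Lambda}$ and $\Lambda\ge2$, for large $C_0$ all three conditions hold for all $t$ with probability at least $19/20$.

Assume that they do and that $\mathcal E$ occurs. Since $\|x_t-y_t\|\le\eps$ and $\|x'-x_*\|\le\eps$, conditions (a) and (b) give
\[
\langle G_t,M_t^\top r_t\rangle\ge v_f(x_t,x_*)-3\eps>\eps.
\]
The Frobenius norm of $M_t$ is $\sqrt d$, so this implies $\|G_t\|_\infty\ge\eps/(R\sqrt{md})$. By (c), the reply $\sigma$ to any question $s$ satisfies
\[
\sigma\langle G_t,s\rangle\ge-\Delta\|M_ts\|\ge-3\sqrt d\,\Delta=-\frac{\delta}{3m}\cdot\frac{\eps}{R\sqrt{md}}.
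\]
Thus \eqref{eq:reply} holds. By Lemma~\ref{lem:gde}, for some $\kappa>0$,
\[
\kappa\langle M_t\widetilde G_t,r_t\rangle\ge\langle G_t,M_t^\top r_t\rangle-\delta\|G_t\|\|M_t^\top r_t\|>\eps-\delta dR=0.
\]
Hence $\langle\widehat g_t,r_t\rangle>0$ for every $t$, that is, $x'+z\in P_T$.
\end{proof}

Together, the two lemmas give the complexity of Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal F$, $x_*\in K$ and $0<\eps\le a_1$. The deterministic version of Algorithm~\ref{alg:main} uses $\mathcal O(dH\Lambda^2)$ comparisons and guarantees
\[
\min_{1\le t\le T}v_f(x_t,x_*)\le4\eps.
\]
The randomized version uses $\mathcal O(A\Lambda^3)$ comparisons and guarantees the same inequality with probability at least $4/5$. Whenever the inequality holds, the output is a $4\eps$-solution.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:cut} and~\ref{lem:keep} give $\PP(\mathcal E)/4\le1/20$, so $\PP(\mathcal E)\le1/5$. In the deterministic version this probability is $0$ or $1$, and hence it is $0$. The output is no worse than any $x_t$.

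Each of the $T=\mathcal O(H\Lambda)$ iterations uses $\mathcal O(m\log(2m/\delta))=\mathcal O(m\Lambda)$ comparisons. In the deterministic version $m=d$. In the randomized version $m=\mathcal O(\Lambda A/H)$, by \eqref{eq:area}.
\end{proof}

\section{Lower bounds on the number of queries}\label{sec:low}

We begin with deterministic methods. The long axes will be used to make the objective behave like an average of about $H$ linear functions of the short axes, of which a query shows only one. We then prove that, after few queries, these functions can still share an unnoticed common direction. The resulting gap is analogous to the one known for finite sums with component oracles \cite{WS}.

Rescale the space so that $\eps=5$, and put $\eps_0=10^{-3}=\eps/5000$. Assume that $d\ge2$, and let $S=\lceil k/2\rceil$ and $p=d-S$. Then $H/4\le S\le k$ and $p\ge d/3$. Write $x=(z,y,y')\in\R^S\times\R^p\times\R^{n-d}$. For $b=(b_1,\dots,b_S)$ with $b_i\in\B_2(0)\subset\R^p$, put
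\[
\ell_i(x)=z_i-\bar z+\langle b_i,y\rangle,\qquad\Psi(x)=\frac{\|z\|^2}{2S}+\frac{\|y\|^2}{2}+\frac{\|y'\|^2}{2},
\]
where a bar denotes the average over $i\le S$. We call $f$ \emph{admissible for $b$} if $f(x)=\Phi(z,y)+\Psi(x)$, where $\Phi$ is convex and $0\le\Phi-\max_i\ell_i\le2\eps_0$. Below, $\xi\sim N(0,I_p/p)$.

\begin{lemma}\label{lem:hard}
Every admissible function has its minimizer in $K$. Moreover, let $B_1,\dots,B_S\subset\B_2(0)$ be non-empty sets such that
\begin{equation}\label{eq:large}
\sum_{i=1}^S\E\dist(\xi,B_i)^2\le\frac{S}{2000}.
\end{equation}
Then for every point $\widehat x$ there is $b\in B_1\times\dots\times B_S$ such that $\widehat x$ is not an $\eps_0$-solution of any function admissible for $b$.
\end{lemma}

\begin{proof}
A maximum is at least the average, so
\begin{equation}\label{eq:avg}
f(x)\ge\langle\bar b,y\rangle+\Psi(x).
\end{equation}
Since $f^*\le f(0)\le2\eps_0$, we get $\Psi(x_*)\le2\sqrt{2\Psi(x_*)}+2\eps_0$, and hence $2\Psi(x_*)\le25$. Also $y'_*=0$. By \eqref{eq:axes}, we have $a_j^2\ge25S$ for $j\le S$, and $a_j^2\ge25$ for $j\le d$. Therefore $x_*\in K$.

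On $\B_{\eps_0}(x_*)$ the function $\max_i\ell_i+\Psi$ is Lipschitz with constant $\sqrt5+5+\eps_0\le8$. So $\omega(\eps_0)\le10\eps_0$. At the point with $y=-\bar b/5$, $z_i=-\langle b_i,y\rangle$ and $y'=0$, all $\ell_i$ equal $-\|\bar b\|^2/5$, and $\Psi\le\|\bar b\|^2/10$. Thus
\begin{equation}\label{eq:target}
f^*+\omega(\eps_0)\le-\|\bar b\|^2/10+12\eps_0.
\end{equation}

Write the $y$-block of $\widehat x$ as $s\widehat u$, with $s\ge0$ and $\|\widehat u\|=1$. We have $\E\|\xi\|^2=1$ and $\E\|\xi\|^4\le3$. By symmetry and the Paley--Zygmund inequality,
\[
\PP\big(\langle\xi,\widehat u\rangle\ge0,\ \|\xi\|\ge0.6\big)\ge\frac{0.64^2}{6}>\frac1{15}.
\]
By \eqref{eq:large}, the inequality $\frac1S\sum_i\dist(\xi,B_i)^2<0.01$ fails with probability at most $1/20$. Fix a value of $\xi$ with all three properties, and choose $b_i\in B_i$ with $\frac1S\sum_i\|b_i-\xi\|^2\le0.01$.

Then $\|\bar b-\xi\|\le0.1$, so $\|\bar b\|\ge0.5$ and $\langle\bar b,\widehat u\rangle\ge-0.1$. By \eqref{eq:avg}, $f(\widehat x)\ge-0.1s+s^2/2\ge-0.005$. The right-hand side of \eqref{eq:target} is at most $-0.013$, so $\widehat x$ is not an $\eps_0$-solution.
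\end{proof}

It remains to answer the queries so that the sets $B_i$ stay large. For exact values we use a resisting oracle with a product of convex uncertainty sets, in the manner of Kerger \cite{Kerger}.

\begin{lemma}\label{lem:values}
For any deterministic method making $N$ value queries, there are non-empty sets $B_i\subset\B_2(0)$ such that the method receives the same answers on all functions $\max_i\ell_i+\Psi$ with $b\in\prod_iB_i$, and
\[
\sum_{i=1}^S\E\dist(\xi,B_i)^2\le\frac{2S+N+2N\ln(8S\sqrt p)}{p}.
\]
\end{lemma}

\begin{proof}
We keep affine subspaces $V_i\subset\R^p$ and convex sets $B_i\subset V_i$ with positive weights
\[
w_i=\Big(\frac p{2\pi}\Big)^{\dim V_i/2}\int_{B_i}e^{-p\|v\|^2/2}\,dv.
\]
The integral is taken in $V_i$, with the counting measure if $V_i$ is a point. Initially $V_i=\R^p$ and $B_i=\B_2(0)$, so $w_i\ge3/4$.

Given a query $x$, regard the $b_i$ as independent, with densities on $B_i$ proportional to $e^{-p\|v\|^2/2}$. Put $u_i=\ell_i(x)$, and let $\theta$ be a median of $\max_iu_i$. Then some index $i$ satisfies
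\begin{equation}\label{eq:median}
\PP(u_i\ge\theta)\ge\frac1{2S},\qquad\prod_{l\ne i}\PP(u_l\le\theta)\ge\frac12.
\end{equation}
For every $l\ne i$, intersect $B_l$ with $\{u_l\le\theta\}$.

If $u_i$ is constant on $V_i$, leave $B_i$ unchanged. Otherwise, the sections of $B_i$ by the hyperplanes $\{u_i=s\}$ of $V_i$, $s\ge\theta$, lie in a slab of width at most $4$. By Fubini's theorem, one of them has weight at least
\[
\frac14\sqrt{\frac{2\pi}{p}}\cdot\frac{w_i}{2S}\ge\frac{w_i}{4S\sqrt p}.
\]
Replace $B_i$ by this section and $V_i$ by its hyperplane. In both cases $\max_lu_l=u_i$ is now constant on $\prod_lB_l$, and we answer $u_i+\Psi(x)$.

After $N$ queries, $\sum_i\codim V_i\le N$ and $\prod_iw_i\ge(3/4)^S(8S\sqrt p)^{-N}$. Let $v_i$ be the point of $V_i$ nearest to $0$. Then $\E\dist(\xi,V_i)^2=\|v_i\|^2+(\codim V_i)/p$, and the projection of $\xi$ onto $V_i$ falls in $B_i$ with probability $w_ie^{p\|v_i\|^2/2}$. By Pythagoras' theorem and Lemma~\ref{lem:tools}(iii) in $V_i$,
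\[
\E\dist(\xi,B_i)^2\le\frac{\codim V_i+2\ln(1/w_i)}{p}.
\]
Summing over $i$ completes the proof.
\end{proof}

For comparisons, the hard functions can be made smooth. Fix $N$, and put $\mu_0=(3/4)^S(16S)^{-N}$ and $\eta=\eps_0\mu_0/(16S)$. For $\beta\in[0,\eps_0]^S$, define
\[
\lambda_i=\ell_i+\beta_i+\Psi,\qquad f_{b,\beta}(x)=\E\max_{i\le S}\{\lambda_i(x)+\eta\chi_i\},
\]
where the $\chi_i$ are independent and have a fixed smooth even density supported in $[-1,1]$. We have $0\le f_{b,\beta}-\max_i\lambda_i\le\eta$. The difference is zero at every point where one $\lambda_i$ exceeds all the others by at least $2\eta$.

In particular, $f_{b,\beta}$ is admissible for $b$. It is infinitely differentiable and $(1/S)$-strongly convex. It is also $L$-smooth with $L$ depending only on $S$ and $N$, since it is obtained by mollifying the Lipschitz function $\max$ at the scale $\eta$.

\begin{lemma}\label{lem:smooth}
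Let the oracle return $1$ on ties. For any deterministic method making $N$ comparisons, there are non-empty sets $E_i\subset\B_2(0)\times[0,\eps_0]$ such that the method receives the same answers on all $f_{b,\beta}$ with $(b_i,\beta_i)\in E_i$, $i\le S$. The projections $B_i$ of these sets onto $\R^p$ satisfy
\[
\sum_{i=1}^S\E\dist(\xi,B_i)^2\le\frac{2S+2N\ln(16S)}{p}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the product of the law of $\xi$ and the uniform law on $[0,\eps_0]$. We start from $E_i=\B_2(0)\times[0,\eps_0]$, and we maintain $\prod_i\mu(E_i)\ge(3/4)^S(16S)^{-t}$ after $t$ comparisons.

Given a query $(x,\widetilde x)$, put $u_i=\max\{\lambda_i(x),\lambda_i(\widetilde x)\}$. Choose $\theta$ and $i$ as in \eqref{eq:median}, for the product of the laws $\mu(\,\cdot\mid E_l)$. For every $l\ne i$, intersect $E_l$ with $\{u_l\le\theta\}$. Since $u_i-\beta_i$ depends only on $b_i$,
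\[
\mu(\theta\le u_i\le\theta+4\eta)\le\frac{4\eta}{\eps_0}=\frac{\mu_0}{4S}\le\frac{\mu(E_i)}{4S}.
\]
So $u_i>\theta+4\eta$ on at least a fraction $1/(4S)$ of $E_i$. Split this part according to whether $\lambda_i(x)\ge\lambda_i(\widetilde x)$, and let the larger piece be the new $E_i$. The product of the measures decreases by a factor of at most $16S$.

We check that the answer is now fixed. Suppose that $u_i=\lambda_i(x)$, the other case being symmetric. Then $f_{b,\beta}(x)=\lambda_i(x)>\theta+4\eta$. If $\lambda_i(\widetilde x)\ge\theta+2\eta$, then $f_{b,\beta}(\widetilde x)=\lambda_i(\widetilde x)$. Otherwise $f_{b,\beta}(\widetilde x)\le\theta+3\eta$. In both cases, $f_{b,\beta}(x)-f_{b,\beta}(\widetilde x)$ has the sign of $\lambda_i(x)-\lambda_i(\widetilde x)$.

At the end $\prod_i\mu(E_i)\ge\mu_0$. By Fubini's theorem, $B_i$ contains a Borel set of Gaussian measure at least $\mu(E_i)$. Lemma~\ref{lem:tools}(iii) gives the claim.
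\end{proof}

\begin{theorem}\label{thm:det}
There is an absolute constant $c>0$ such that, for every ellipsoid $K$ and every $0<\eps\le a_1$,
\[
N^{\rm det}(\eps/5000)\ge\frac{c\,dH}{\ln(2d)}.
\]
The bound remains true in each of the following settings.
\begin{enumerate}
\item[(i)] The function is convex, and the oracle returns its exact values.
\item[(ii)] The oracle returns comparisons, and the function is smooth and strongly convex, with suitable constants that depend only on $K$ and $\eps$ and are known to the method.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $\|x\pm a_1e_1\|^2$ have no common $\eps_0$-solution, so at least one query is needed. This proves the claim when $d$ is bounded by an absolute constant. We may therefore assume that $p\ge8000$.

Let $N=\lfloor c\,dH/\ln(2d)\rfloor$, and note that $dH\le12Sp$. If $c$ is small enough, then the bounds of Lemmas~\ref{lem:values} and~\ref{lem:smooth} both imply \eqref{eq:large}. A method making at most $N$ queries returns the same point $\widehat x$ on all functions left by the corresponding lemma. These include an admissible function for every $b\in\prod_iB_i$. By Lemma~\ref{lem:hard}, they have their minimizers in $K$, and the method fails on one of them.
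\end{proof}

The functions in (ii) are smooth and strictly quasi-convex in the sense of \cite{Source}. Strong convexity also gives a known positive lower bound on their gradient norm outside $\B_{\eps_0}(x_*)$.

For randomized methods, we transfer the following result, much as in \cite{Dorn}.

\begin{theorem}[\cite{ZZQL}]\label{thm:zzql}
There are absolute constants $c_1,\epsilon_1>0$ and $j_1$ with the following property. Let $j\ge j_1$, $0<\epsilon\le\epsilon_1$ and $s=\min\{j,\epsilon^{-2}\}$. A randomized method that minimizes every convex $2$-Lipschitz function on the unit ball of $\R^j$ to error $\epsilon$, with probability at least $1/2$, needs at least $c_1js/\log s$ exact values.
\end{theorem}

\begin{corollary}\label{cor:ran}
There are absolute constants $c,c_0>0$ such that $N^{\rm ran}(c_0\eps)\ge cA/\ln^2(2d)$ for every $K$ and every $0<\eps\le a_1$.
\end{corollary}

\begin{proof}
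Let $j_1\le j\le d$, and let $F$ be a function from Theorem~\ref{thm:zzql}. At the cost of one query, assume that $F(0)=0$. On the set $\{(y,t):t\ge\max\{1,\|y\|\}\}$, the function $tF(y/t)+4(t-1)$ is jointly convex. It is $2$-Lipschitz in $y$, and it is non-decreasing and $8$-Lipschitz in $t$. Hence its value $\widetilde F(y)$ at $t=\max\{1,\|y\|\}$ is a convex $10$-Lipschitz extension of $F$. Projection onto the unit ball does not increase $\widetilde F$.

The function $f(x)=\widetilde F((x_1,\dots,x_j)/a_j)$ belongs to $\mathcal F$ and has a minimizer in $K$. One comparison of $f$ costs two values of $F$. Take $c_0=\min\{\epsilon_1/10,1/5000\}$. A $c_0\eps$-solution for $f$ yields a point of the unit ball with error at most $10c_0\eps/a_j\le\min\{\epsilon_1,\eps/a_j\}$. By Theorem~\ref{thm:zzql},
\[
N^{\rm ran}(c_0\eps)=\Omega\big(j\pi_j/\ln(2d)\big).
\]
This also holds for $j<j_1$, since at least one query is needed. Finally, $A\le(1+\ln d)\max_{j\le d}j\pi_j$.
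\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:det} and Corollary~\ref{cor:ran} together answer the question of the introduction.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every ellipsoid $K$ and every $0<\eps\le a_1$,
\begin{align*}
N^{\rm det}(4\eps)&\le C\,dH\,\Lambda^2,& N^{\rm det}(c\eps)&\ge\frac{c\,dH}{\ln(2d)},\\
N^{\rm ran}(4\eps)&\le C\,A\,\Lambda^3,& N^{\rm ran}(c\eps)&\ge\frac{c\,A}{\ln^2(2d)}.
\end{align*}
\end{theorem}

For a ball of radius $D$, both $dH$ and $A$ have the order $n\min\{n,D^2/\eps^2\}$. For the Sobolev-type ellipsoid $a_j=j^{-\alpha}$, with a fixed $\alpha>0$ and $n\ge\eps^{-1/\alpha}$, we have $d\asymp\eps^{-1/\alpha}$, $H\asymp\eps^{-2/(2\alpha+1)}$ and $A\asymp H^2+\eps^{-2}\sum_{k<j\le d}j^{-2\alpha}$. Hence, as $\eps\to0$,
\[
N^{\rm det}(\eps)=\widetilde\Theta\Big(\eps^{-\frac1\alpha-\frac2{2\alpha+1}}\Big),\qquad N^{\rm ran}(\eps)=\widetilde\Theta\Big(\eps^{-\max\left\{\frac1\alpha,\,\frac4{2\alpha+1}\right\}}\Big).
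\]
At $\alpha=1/2$ these are $\eps^{-3}$ and $\eps^{-2}$. No ellipsoid gives a larger power, because $dH\le2A^{3/2}$ by \eqref{eq:area}.

\end{document}
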